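# A SHORT PROOF OF DE LA PEÑA'S BERNSTEIN-TYPE INEQUALITIES FOR MARTINGALES AND RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be a discrete time martingale, null at zero, whose differences satisfy Bernstein's moment condition conditionally on the past, and let $V_n^2$ be its conditional variance. We show that on the set where $M_n\ge xV_n^2$, with $x>0$, an explicit exponential moment of $M_n$ is at most one, also at stopping times. De la Peña's (1999) inequalities for $M_n$ and for the ratio $M_n/V_n^2$ follow, with their original constants, by substituting lower bounds for $M_n$ and applying Jensen's inequality once. The proof retains the classical exponential supermartingale. It needs no decoupling, change of measure, splitting of the exponential or convex duality.

*AMS subject classifications.* Primary 60E15, 60G42.
*Key words and phrases.* Bernstein's inequality, martingales, ratios, self-normalization.

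## 0. Introduction

De la Peña (1999) extended Bernstein's inequality to the ratio of a martingale to its conditional variance. His main result, Theorem 1.2B, contains bounds of two kinds. One is a tail bound, uniform in time, which accompanies the Freedman-type bound of his Theorem 1.2A. The other bounds the probability of an event by an expectation conditioned on that same event. Our purpose is to obtain all of these from one inequality with a proof of a few lines.

The original proof uses decoupling, although its author observes in Remark 4.1 that this can be avoided. The shortest proofs known to us begin with an exponential supermartingale, as in Freedman (1975), and then continue according to the bound that is wanted. For the tail bounds, Howard, Ramdas, McAuliffe and Sekhon (2020) use Ville's inequality and convex analysis, while Fan, Grama and Liu (2015) reach the Freedman-type bound by a change of measure. For the conditional bound, one applies Markov's inequality with half the parameter while retaining an indicator, splits the exponential into two factors, applies the Cauchy–Schwarz inequality, optimizes, and divides by the square root of the probability being estimated. This argument comes from Sections 5 and 6 of de la Peña (1999). Its sub-Gaussian form appears in de la Peña, Klass and Lai (2007), Theorem 2.1, and Bercu and Touati (2008), Appendix B.

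We keep the supermartingale and simplify what comes after it. The constraint $M_n\ge xV_n^2$ is used to remove the *variance* from the exponent, rather than the martingale. What remains is a moment bound for $M_n$ alone, and the different inequalities correspond to different lower bounds for $M_n$. Since the earlier direct proofs are already short, the saving is modest in length. It lies in replacing their several arguments by one pointwise estimate.

Section 1 states the inequalities, Section 2 proves the moment bound, and Section 3 deduces the inequalities from it. These three sections are self-contained. Section 4 applies the argument under other hypotheses on the differences, and the Appendix records two variants. We do not treat the decoupling inequalities or the continuous time results of de la Peña (1999).

## 1. The exponential inequalities

Throughout Sections 1–3, $\{d_j,\mathscr F_j\}$ is a martingale difference sequence with $\sigma_j^2=E(d_j^2\mid\mathscr F_{j-1})<\infty$ a.s. We write
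$$
M_n=\sum_{j=1}^n d_j,\qquad V_n^2=\sum_{j=1}^n\sigma_j^2 ,
$$
and assume that, for some $0<c<\infty$,
$$
E(|d_j|^k\mid\mathscr F_{j-1})\le \frac{k!}{2}\,\sigma_j^2c^{k-2}\quad\text{a.s.},\qquad j\ge1,\ k\ge2. \tag{1.1}
$$
For $k=2$ this is an identity. The alternative hypothesis $|d_j|\le c$ a.s. of de la Peña (1999) implies (1.1), because then $|d_j|^k\le c^{k-2}d_j^2$. For $x>0$ put
$$
I(x)=\frac{x^2}{1+cx+\sqrt{1+2cx}} .
$$
We write $E(X;B)=E(X1_B)$ and, when $P(B)>0$, $E(X\mid B)=E(X;B)/P(B)$.

The next two statements are Theorems 1.2A and 1.2B of de la Peña (1999). The displays keep their original numbers.

**THEOREM 1.1.** *Under* (1.1), *for all* $x,y>0$,
$$
P(M_n\ge x,\ V_n^2\le y\text{ for some }n)\le e^{-yI(x/y)}\le\exp\Big\{-\frac{x^2}{2(y+cx)}\Big\}. \tag{1.2}
$$

**THEOREM 1.2.** *Assume* (1.1). *Fix* $n\ge1$, $x>0$ *and an event* $A$, *and let* $B=\{M_n\ge xV_n^2\}\cap A$. *Then*
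$$
P(B)\le E\big(e^{-I(x)V_n^2}\mid B\big)\qquad\text{if }P(B)>0, \tag{1.3}
$$
$$
P(B)\le\sqrt{E\big(e^{-I(x)V_n^2};A\big)}. \tag{1.4}
$$
*Moreover, for all* $x,y>0$,
$$
P(M_n\ge xV_n^2,\ V_n^2\ge 1/y\text{ for some }n)\le e^{-I(x)/y}\le\exp\Big\{-\frac{x^2}{2y(1+cx)}\Big\}. \tag{1.5}
$$

**REMARK 1.1.** Writing $M_n\ge xV_n^2$ in place of $M_n/V_n^2\ge x$ avoids division by zero. Nothing is lost, since $A$ may be intersected with $\{V_n^2>0\}$.

## 2. A moment inequality with a constraint

**THEOREM 2.1.** *Under* (1.1), *for every* $x>0$ *and every stopping time* $\tau$,
$$
E\big(e^{I(x)M_\tau/x};\ \tau<\infty,\ M_\tau\ge xV_\tau^2\big)\le1. \tag{2.1}
$$

PROOF. Let $r=\sqrt{1+2cx}$, $u=2x/(1+r)$ and $\lambda=u/r$. Since $cu=r-1$ and $x=(1+r)u/2$, we have
$$
1-c\lambda=1/r,\qquad \lambda(x-u/2)=u^2/2=I(x).
$$
By the exponential series, $E(d_j\mid\mathscr F_{j-1})=0$ and (1.1),
$$
E(e^{\lambda d_j}\mid\mathscr F_{j-1})\le1+\frac{\sigma_j^2}{2}\sum_{k\ge2}\lambda^kc^{k-2}=1+\frac{\lambda u\sigma_j^2}{2}\le e^{\lambda u\sigma_j^2/2}.
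$$
As $\{\tau\ge j\}\in\mathscr F_{j-1}$, the variables $Y_j=\exp\{\lambda(d_j-u\sigma_j^2/2)1(\tau\ge j)\}$ satisfy $E(Y_j\mid\mathscr F_{j-1})\le1$. Hence $E(Y_1\cdots Y_n)\le1$. On the set $\{\tau\le n,\ V_\tau^2\le M_\tau/x\}$,
$$
\log(Y_1\cdots Y_n)=\lambda\Big(M_\tau-\frac u2V_\tau^2\Big)\ge\lambda\Big(x-\frac u2\Big)\frac{M_\tau}{x}=I(x)\frac{M_\tau}{x}. \tag{2.2}
$$
This proves (2.1) with $\tau\le n$ in place of $\tau<\infty$. Let $n\to\infty$ and use monotone convergence. □

**REMARK 2.1.** Everything before (2.2) is classical. The value of $\lambda$ is the one in Fan, Grama and Liu (2015), Corollary 2.4. Writing it through $u$ is suggested by the form $x=\sqrt{2I}+cI$ of Bernstein's bound, found in Birgé and Massart (1998). Our contribution is the formulation (2.1), which we have not found in the literature, and its use in the next section.

## 3. Proofs of the results of Section 1

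PROOF OF (1.3) AND (1.4). We may assume $P(B)>0$. Put $X=e^{I(x)V_n^2}$. On $B$ we have $M_n/x\ge V_n^2$, so (2.1) with $\tau=n$ gives $E(X;B)\le1$. By Jensen's inequality,
$$
P(B)\le\frac1{E(X\mid B)}\le E\Big(\frac1X\,\Big|\,B\Big), \tag{3.1}
$$
which is (1.3). Multiplying by $P(B)$ and using $B\subset A$ gives (1.4). □

PROOF OF (1.2) AND (1.5). For $a>0$, let $\tau$ be the first $n$ at which $M_n\ge\max(a,xV_n^2)$, with $\tau=\infty$ if there is none. Then (2.1) gives
$$
P\big(M_n\ge\max(a,xV_n^2)\text{ for some }n\big)\le e^{-aI(x)/x}. \tag{3.2}
$$
The event in (1.5) is contained in this one when $a=x/y$. The event in (1.2) is contained in it when the pair $(a,x)$ is replaced by $(x,x/y)$. The weaker bounds in (1.2) and (1.5) follow from $I(x)\ge x^2/(2(1+cx))$, that is, from $\sqrt{1+2cx}\le1+cx$. □

This completes the proof of both theorems.

**REMARK 3.1.** Inequality (3.2) is contained in Theorem 1(b) of Howard, Ramdas, McAuliffe and Sekhon (2020), who showed that bounds of the types (1.2) and (1.5) have a common source. A tail estimate, however, cannot take the place of $E(X;B)\le1$ in (3.1). If $U$ is uniform on $(0,1)$, $X=1/U$ and $B=\Omega$, then $P(X\ge t)\le1/t$ for all $t>0$, yet $E(1/X\mid B)=1/2<P(B)$. This is why we work with a moment bound.

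**REMARK 3.2.** The second inequality in (3.1) is an instance of the Cauchy–Schwarz inequality, and it is all that remains of the splitting argument. It is used last, only to weaken a sharper bound to the form (1.3). Applying Jensen's inequality conditionally on an event is a known device; see Massart (2007), Chapter 2. Balsubramani (2026) studies martingale tails through the relative entropy of the conditioned law.

**REMARK 3.3.** Replacing $V_n^2$ by a larger finite adapted sequence only shrinks the set in (2.1), and this section uses nothing else about $V_n^2$. Thus both theorems also hold with $\|\sum_{j\le n}\sigma_j^2\|_\infty$ in place of $V_n^2$ when these norms are finite, as asserted in de la Peña (1999).

## 4. Bounded and conditionally symmetric variables

The same estimate accommodates other hypotheses and affine denominators. In this section $\{d_j\}$ and $\{s_j\}$ are real adapted sequences with $s_j\ge0$, and we put $M_n=\sum_{j\le n}d_j$ and $V_n^2=\sum_{j\le n}s_j$.

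**THEOREM 4.1.** *Suppose that* $E(e^{\lambda d_j-\psi s_j}\mid\mathscr F_{j-1})\le1$ *for all* $j$, *where* $\lambda>0$ *and* $\psi\ge0$ *are constants. Let* $a\ge0$ *and* $b>0$, *and assume that* $J=\lambda b-\psi\ge0$. *Then, for every event* $B\subset\{M_n\ge a+bV_n^2\}$ *with* $P(B)>0$,
$$
P(B)\le e^{-\lambda a}E\big(e^{-JV_n^2}\mid B\big), \tag{4.1}
$$
*and, for every* $v\ge0$,
$$
P\big(M_n\ge a+b\max(v,V_n^2)\text{ for some }n\big)\le e^{-\lambda a-Jv}. \tag{4.2}
$$

PROOF. Take $Y_j=\exp\{(\lambda d_j-\psi s_j)1(\tau\ge j)\}$ in the proof of Theorem 2.1, and use $V_\tau^2\le(M_\tau-a)/b$ in (2.2). This gives
$$
E\big(e^{\lambda a+J(M_\tau-a)/b};\ \tau<\infty,\ M_\tau\ge a+bV_\tau^2\big)\le1 .
$$
For (4.1), take $\tau=n$ and apply (3.1) to $X=e^{\lambda a+JV_n^2}$. For (4.2), let $\tau$ be the first time the stated inequality holds, so that $(M_\tau-a)/b\ge v$ on $\{\tau<\infty\}$. □

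The following standard choices, with $a=\alpha x$ and $b=\beta x$ for $\alpha\ge0$ and $\beta,x>0$, bound the ratio $M_n/(\alpha+\beta V_n^2)$.

**EXAMPLE 4.1.** Let $d_j\le c$ with $c>0$, $E(d_j\mid\mathscr F_{j-1})\le0$ and $s_j=E(d_j^2\mid\mathscr F_{j-1})<\infty$. Since $(e^t-1-t)/t^2$ is increasing,
$$
E(e^{\lambda d_j}\mid\mathscr F_{j-1})\le1+\psi s_j\le e^{\psi s_j},\qquad \psi=\frac{e^{\lambda c}-1-\lambda c}{c^2},
$$
as in Freedman (1975). The choice $\lambda=c^{-1}\log(1+cb)$ gives $J=c^{-2}[(1+cb)\log(1+cb)-cb]$. For $c=1$, (4.1) is inequality (1.8) of de la Peña (1999).

Since $e^t-1-t\le2(\cosh t-1)\le t\sinh t$, we may also take $\psi=(\lambda/c)\sinh\lambda c$, as in Hitczenko (1990). Then $\lambda=c^{-1}\operatorname{arcsinh}(cb/2)$ gives $J=\lambda b/2$, and (4.1) is de la Peña's (1.16).

**EXAMPLE 4.2.** Let $d_j$ and $-d_j$ have the same conditional law given $\mathscr F_{j-1}$, and let $s_j=d_j^2$. No integrability is assumed. Then
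$$
E\big(e^{\lambda d_j-\lambda^2d_j^2/2}\mid\mathscr F_{j-1}\big)=E\big(e^{-\lambda^2d_j^2/2}\cosh\lambda d_j\mid\mathscr F_{j-1}\big)\le1 ,
$$
which is de la Peña's Lemma 6.1. With $\lambda=b$ and $\psi=J=b^2/2$, (4.1) and (4.2) yield his (6.2) and (6.4).

## APPENDIX

We return to the setting of Theorem 1.2, with $P(B)>0$. The first inequality in (3.1) may be combined with Jensen's inequality for other convex functions. The function $t^{-(p-1)}$, $p>1$, gives $P(B)^{p-1}\le E(X^{-(p-1)}\mid B)$, and hence
$$
P(B)\le\Big[E\big(e^{-(p-1)I(x)V_n^2};B\big)\Big]^{1/p}. \tag{A.1}
$$
Bounds of this form were obtained through Hölder's inequality by Caballero, Fernández and Nualart (1998) for continuous martingales, and in the Appendix of de la Peña (1999). The exponential function gives
$$
P(B)\le\exp\{-I(x)\,E(V_n^2\mid B)\}, \tag{A.2}
$$
which is at least as strong as (1.3).

## REFERENCES

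BALSUBRAMANI, A. (2026). Information on trajectories: martingales and random times. Preprint, arXiv:2608.20337.

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

BIRGÉ, L. and MASSART, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

CABALLERO, M. E., FERNÁNDEZ, B. and NUALART, D. (1998). Estimation of densities and applications. *J. Theoret. Probab.* **11** 831–851.

DE LA PEÑA, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* **27** 537–564.

DE LA PEÑA, V. H., KLASS, M. J. and LAI, T. L. (2007). Pseudo-maximization and self-normalized processes. *Probab. Surv.* **4** 172–192.

FAN, X., GRAMA, I. and LIU, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20** no. 1, 1–22.

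FREEDMAN, D. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

HITCZENKO, P. (1990). Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.* **18** 1656–1668.

HOWARD, S. R., RAMDAS, A., MCAULIFFE, J. and SEKHON, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* **17** 257–317.

MASSART, P. (2007). *Concentration Inequalities and Model Selection. Lecture Notes in Math.* **1896**. Springer, Berlin.
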